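# Consistency and Optimal Rates for Bayesian Algorithm Execution via Posterior Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study PS-BAX, a posterior sampling method for estimating a target set defined by an expensive function. Cheng, Astudillo, Desautels and Yue proved that it is asymptotically consistent when the domain is finite, the prior is Gaussian and the target set is complement-independent. We strengthen their theorem in scope and in precision. On every compact domain, complement-independence is necessary and sufficient for consistency under all square-integrable priors. On finite domains with nondegenerate Gaussian priors, we bound the error of PS-BAX after $n$ iterations by the error and cost of an arbitrary sequential design. Under a margin condition that holds for all semialgebraic targets, the error is $O(n^{-1/2})$, an order that no design can improve. Without that condition, PS-BAX attains $O(n^{-1/3})$ whenever some design attains $O(n^{-1/2})$, and the exponent $1/3$ is sharp.

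## 1 Introduction

Experimenters often need a set of inputs singled out by a costly function, such as its maximizers, its $k$ best points or the region where it exceeds a threshold. Bayesian algorithm execution (BAX) [10] treats these tasks together. The desired set is the output of a *base algorithm*, and a probabilistic model guides the few evaluations that can be afforded.

Cheng et al. [4] introduced a particularly simple method, PS-BAX. It runs the base algorithm on one posterior sample and evaluates the most uncertain point of the output. Their main theorem shows that the posterior concentrates on the true target set if that set is *complement-independent*. The theorem covers finite domains and Gaussian priors, although their experiments also use continuous domains. It gives no bound on the number of evaluations needed.

We address both limitations. Our finite-time analysis rests on one consequence of complement-independence: when two posterior samples have different targets, an accurate design must usually collect more data inside one of those targets. This lets us charge the mistakes of PS-BAX to the evaluations of any competitor.

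The paper makes three contributions.

- We extend consistency to compact domains and non-Gaussian priors, and prove the converse (Theorem 1).
- We compare PS-BAX with every sequential design, for every complement-independent target and under correlated priors (Theorem 2). This gives explicit rates (Corollary 1). A separate bound covers large and continuous domains (Theorem 3).
- We prove that the resulting exponents $1/2$ and $1/3$ cannot be improved (Theorems 4 and 5).

## 2 Related Work

The closest result is Theorem 1 of Cheng et al. [4], which to our knowledge is the only earlier guarantee for general complement-independent targets. They also give one target without this property on which PS-BAX fails. Our consistency proof follows their plan of showing that the function is eventually known on all plausible targets. To handle infinite domains we use function-valued martingales, as Bect et al. [2] do for other Gaussian process designs. Kandasamy et al. [7] analyze a different posterior sampling method for general design goals, under structural conditions on a penalty function.

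Much more is known for particular targets. In optimization, PS-BAX is Thompson sampling, which has consistency guarantees [6] and regret bounds [12, 15]. Information-gain bounds exist for specialized level set algorithms [5], and Bayesian error probabilities of order $n^{-1/2}$ appear in best-arm identification [1]. Theorem 3 combines the methods of [12, 14] with a new lemma on complement-independence.

Sellke and Valiant [13] recently proved that Thompson sampling with independent arms makes at most twice as many mistakes as any other policy. Their proof exchanges unobserved arms between two independent draws. Hybrid inputs of this kind also appear in the work of O'Donnell et al. [11] on decision trees. Lemma 2 builds on this device and on the classical fact that certificates for different outputs intersect. Theorem 2 uses a different benchmark and does not improve the constant in [13]. It applies to targets that need not maximize any score, and it allows correlated priors. Theorem 4 adapts the rotation argument of Kindler and O'Donnell [8].

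## 3 Guarantees for Bayesian Algorithm Execution via Posterior Sampling

**Problem Setting.** Let $\mathbb X$ be a compact metric space, possibly finite. Let $C(\mathbb X)$ be the space of continuous real functions, with supremum norm $\|\cdot\|$. The base algorithm defines a Borel map $\mathcal O:C(\mathbb X)\to\mathcal K$. Here $\mathcal K$ consists of the compact subsets of $\mathbb X$ under the Hausdorff metric, with $\emptyset$ isolated. We wish to estimate the *target set* $\mathcal O(f)$.

**Probabilistic Model.** A *prior* is any law for $f$ on $C(\mathbb X)$ with $\mathbf E\|f\|^2<\infty$. This includes every Gaussian process with continuous paths. Initial data are absorbed into the prior. An evaluation at $x$ returns $f(x)$ plus independent $\mathcal N(0,\sigma^2)$ noise. Theorem 1 allows $\sigma=0$, and the other results assume $\sigma>0$. We write $\mathcal F_t$ for the history after $t$ iterations, $\mathbf P_t$ for the posterior, and $\mu_t,\sigma_t$ for the posterior mean and standard deviation functions.

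**PS-BAX.** Iteration $t$ has two steps.

1. Draw $\tilde f_t$ from the posterior given $\mathcal F_{t-1}$, and set $X_t=\mathcal O(\tilde f_t)$.
2. Evaluate $f$ at $x_t\in\arg\max_{x\in X_t}\sigma_{t-1}(x)$.

Ties are broken measurably, and step 2 is skipped if $X_t$ is empty. For Gaussian priors this is the algorithm of [4]. For other priors we keep the standard deviation as the measure of uncertainty.

Let $e_n$ be the smallest error probability of an $\mathcal F_n$-measurable estimate of $\mathcal O(f)$. On a finite domain it is attained by the posterior mode $T_n$. Let $R_n=\sum_{t\le n}\mathbf P(X_t\ne\mathcal O(f))$ be the expected number of mistakes. Then

$$e_n\le R_n/n,\qquad\text{and, on finite domains,}\quad \mathbf P\big(T_t\ne\mathcal O(f)\text{ for some }t\ge n\big)\le3e_n. \tag{1}$$

All proofs are in the appendix.

**Consistency of PS-BAX.** We first recall the condition introduced in [4].

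**Definition 1.** The target is *complement-independent* if any two functions $g,g'$ that agree on $\mathcal O(g)\cup\mathcal O(g')$ satisfy $\mathcal O(g)=\mathcal O(g')$.

This condition characterizes the targets that PS-BAX learns under every prior. No continuity of $\mathcal O$ is required. The theorem of [4] is the implication (a) ⇒ (b) for finite $\mathbb X$ and Gaussian priors.

**Theorem 1.** *For every compact metric space $\mathbb X$, the following are equivalent.*

*(a) The target is complement-independent.*

*(b) For every prior and every Borel set $\mathcal U\subset\mathcal K$, PS-BAX satisfies $\mathbf P_n(\mathcal O(f)\in\mathcal U)\to\mathbf 1\{\mathcal O(f)\in\mathcal U\}$ almost surely.*

*(c) For every prior, under PS-BAX, the posterior law of the target almost surely converges weakly to the point mass at $\mathcal O(f)$.*

**Comparison with Arbitrary Designs.** A *design* is any randomized procedure that evaluates $f$ adaptively, stops at an almost surely finite time and guesses $\mathcal O(f)$. It may depend on the prior, the target and $n$. Bayes-optimal procedures and the information-based method of [10] are examples.

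Suppose that $|\mathbb X|=N$ and that the prior is Gaussian with invertible covariance $K$. Let $q$ be the Frobenius norm of the off-diagonal part of $K^{-1}$, and set

$$b_n=10^4N^2\sigma^2q^2\|K\|_{\rm op}\log^2(200Nn),\qquad r_n=2N\big(b_n+\sigma^2\|K^{-1}\|_{\rm op}+2\big).$$

The remainder $r_n=O(\log^2 n)$ depends on neither the target nor the competing design. For independent priors it is constant in $n$.

**Theorem 2.** *Suppose that $|\mathbb X|=N$, the prior is Gaussian with invertible covariance, and the target is complement-independent. Take any design. Let $\varepsilon$ be its error probability and $M(x)$ its random number of evaluations at $x$. Then, for every $n$, PS-BAX satisfies*

$$ne_n\le R_n\le5\varepsilon n+2N\,\mathbf E\max_xM(x)+r_n. \tag{2}$$

*If all targets have at most $k\ge1$ points and step 2 instead chooses $x_t$ uniformly from $X_t$, then*

$$R_n\le5\varepsilon n+2k\,\mathbf E\sum_xM(x)+kr_n. \tag{3}$$

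In (3), the domain size and the covariance appear explicitly only in the remainder.

**Rates of Convergence.** Rates follow by choosing the competitor. The fastest rate uses a margin condition like those in classification [9].

**Definition 2.** The *margin* of $g$ is $\Delta(g)=\inf\{\|g-g'\|:\mathcal O(g')\ne\mathcal O(g)\}$. The problem has *margin constant* $L$ if $\mathbf P(\Delta(f)\le r)\le Lr$ for all $r>0$.

**Corollary 1.** *Under the assumptions of Theorem 2, PS-BAX has the following guarantees.*

*(a) If designs with $m$ evaluations attain error $O(m^{-\alpha})$ for some $\alpha>0$, then $e_n=O(n^{-\alpha/(1+\alpha)})$.*

*(b) If the problem has margin constant $L$, then, for an absolute constant $c$,*

$$e_n\le cL\sigma\sqrt{\frac{N\log(2N)}n}+\frac{r_n+2N}n.$$

*(c) If the target is semialgebraic, meaning that it is determined by the signs of finitely many polynomials in the values of $f$, then a finite margin constant exists. Hence $e_n=O(n^{-1/2})$.*

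The hypothesis of (c) holds for every base algorithm that halts after a bounded number of arithmetic operations and comparisons.

**Large and Continuous Domains.** The remainder $r_n$ is large when $K$ is ill-conditioned. The next result avoids this dependence at the cost of logarithmic factors in $n$. Let

$$\gamma_n=\max_{z_1,\dots,z_n\in\mathbb X}\tfrac12\log\det\big(I+\sigma^{-2}[\operatorname{Cov}(f(z_i),f(z_j))]_{i,j}\big)$$

be the maximum information gain. Let $\rho(g,g')$ be the maximum of $|g-g'|$ over $\mathcal O(g)\cup\mathcal O(g')$. Maxima over the empty set are zero.

**Theorem 3.** *Let the prior be Gaussian with pointwise variance at most one. Suppose that either $\mathbb X$ is finite and $J=|\mathbb X|$, or $\mathbb X\subset[0,1]^d$, $\mathbf E\operatorname{Lip}(f)^2\le\ell^2$ in the maximum metric for some $\ell>0$, and $J=\lceil\ell n\rceil^d$. Put $A_n=8\log(2Jn)\,[2(1+\sigma^2)\gamma_n+9]$. Then PS-BAX satisfies*

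$$\frac1n\sum_{t\le n}\mathbf E\big[1\wedge\rho(f,\tilde f_t)\big]\le2\sqrt{A_n/n}+3/n.$$

*If the target is complement-independent with margin constant $L$, then also $e_n\le4L\sqrt{A_n/n}+3/n$.*

**Sharpness.** The order $n^{-1/2}$ is optimal on every individual problem whose target is not almost surely constant.

**Theorem 4.** *Let $\mathbb X$ be finite, let the prior be Gaussian with covariance $K\ne0$, and put $u=1-\sum_X\mathbf P(\mathcal O(f)=X)^2$. Every design with at most $n$ evaluations has error probability at least*

$$\frac{u}{2\big\lceil\sqrt{n\|K\|_{\rm op}}/\sigma\big\rceil}.$$

When some design attains this order, Corollary 1(a) gives $e_n=O(n^{-1/3})$. Letting $d\to\infty$ in the next theorem shows that no larger exponent holds in general.

**Theorem 5.** *Let $d\ge5$, $N=d+1$, $f\sim\mathcal N(0,I)$ and $\sigma=1$. There is a complement-independent target for which round-robin sampling has error $O(n^{-1/2})$, while PS-BAX has $e_n\ge c_dn^{-d/(3d-4)}$ for some $c_d>0$ and infinitely many $n$.*

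## 4 Applications

We now apply these results to problem classes considered in [4].

### 4.1 Optimization

The set of global maximizers is complement-independent. Theorem 1 therefore gives consistency on compact domains, including under non-Gaussian priors and with multiple maximizers. Every $x\in X_t$ has regret at most $2\rho(f,\tilde f_t)$, so Theorem 3 takes the familiar form of the Thompson sampling bounds in [12].

### 4.2 Level Set Estimation

For $\mathcal O(f)=\{x:f(x)\ge\tau\}$, Theorem 1 gives posterior consistency in Hausdorff distance. Every point misclassified by $X_t$ satisfies $|f(x)-\tau|\le\rho(f,\tilde f_t)$, so Theorem 3 controls the worst misclassification on continuous domains. On finite domains with a nondegenerate Gaussian prior, Corollary 1(c) and Theorem 4 give $e_n=\Theta(n^{-1/2})$.

### 4.3 Top-$k$ Estimation and Subset Selection

Suppose that $\mathbb X$ is finite and $\mathcal O(f)$ maximizes a score $V_X(f|_X)$ over a family of subsets $X$, with ties broken in a fixed order. Two functions that agree on both of their targets rank those targets identically, so the target is complement-independent. It is also semialgebraic when the scores are piecewise linear with finitely many pieces. This covers top-$k$ sets, shortest simple paths, and the DiscoBAX objective in [4] with its expectation replaced by a fixed finite average. Under a nondegenerate Gaussian prior, PS-BAX attains the optimal order of error on all of them.

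## 5 Conclusion

Complement-independence characterizes when PS-BAX is consistent under all priors. On finite domains with nondegenerate Gaussian priors, it also suffices for a finite-time comparison with every design. The resulting rate is optimal under a margin condition, while irregular targets can make PS-BAX polynomially slower than round-robin sampling.

Our results assume a well-specified prior and exact posterior samples. The lower bounds concern the dependence on $n$. We have not determined the best dependence on $N$ or the smallest remainder in Theorem 2.

## Appendix A: Proofs of Theorems 1–5 and Corollary 1

Throughout, we use that $f$ and $\tilde f_t$ are independent and identically distributed given $\mathcal F_{t-1}$. Write

$$s_t=\max_{x\in X_t}\sigma_{t-1}(x),\qquad s_t^*=\max_{x\in\mathcal O(f)}\sigma_{t-1}(x).$$

The subscript $\infty$ refers to conditioning on the $\sigma$-algebra $\mathcal F_\infty$ generated by all the $\mathcal F_t$.

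The first bound in (1) holds because each $X_t$ with $t\le n$ is an $\mathcal F_n$-measurable estimate. For the second, $\mathbf P_t(\mathcal O(f)\ne T_n)$ is a nonnegative martingale in $t\ge n$ with mean $e_n$. It reaches $1/2$ with probability at most $2e_n$, and otherwise $T_t=T_n$ for all $t\ge n$. Adding $\mathbf P(T_n\ne\mathcal O(f))=e_n$ gives the claim.

### A.1 Proof of Theorem 1

We first show that the uncertainty at evaluated points vanishes on average.

**Lemma 1.** *For every prior, $\frac1n\sum_{t\le n}\mathbf E[1\wedge s_t^2]\to0$.*

*Proof.* Partition $\mathbb X$ into $J$ Borel cells of diameter at most $h$, and fix an integer $m\ge1$. Let $\bar\epsilon_j$ be $1/m$ times the sum of the noise terms from the first $m$ visits to cell $j$, or from all visits if there are fewer. Orthogonality of martingale differences gives $\mathbf E\bar\epsilon_j^2\le\sigma^2/m$.

Let $V_t$ be the event that $x_t$ lies in a cell $j$ already visited at least $m$ times. On $V_t$, the average of that cell's first $m$ observations is known. It differs from $f(x_t)$ by at most $w_f(h)+|\bar\epsilon_j|$, where $w_f$ is the modulus of continuity of $f$. Conditioning further on $(\tilde f_t,x_t)$ leaves the posterior of $f$ unchanged, and the posterior mean minimizes squared error. Hence

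$$\mathbf E[s_t^2;V_t]\le2\mathbf Ew_f(h)^2+2J\sigma^2/m.$$

At most $Jm$ evaluations occur outside the events $V_t$, and $s_t=0$ in skipped iterations. The upper limit of the averages is therefore at most the right side above. Let $m\to\infty$ and then $h\to0$, using dominated convergence with $w_f\le2\|f\|$. ∎

*Proof of (a) ⇒ (b).* If $Y$ is Bochner integrable in a Banach space, then $\mathbf E[Y\mid\mathcal F_n]\to\mathbf E[Y\mid\mathcal F_\infty]$ almost surely in norm [3]. Applying this to $f$ and $f^2$ in $C(\mathbb X)$ shows that $\sigma_n^2\to\sigma_\infty^2$ uniformly, almost surely. Thus

$$\mathbf E[1\wedge s_t^2]=\mathbf E[1\wedge(s_t^*)^2]\longrightarrow\mathbf E\Big[1\wedge\max_{x\in\mathcal O(f)}\sigma_\infty^2(x)\Big].$$

By Lemma 1 the limit is zero. So, almost surely, $\mathcal O(f)$ lies in the closed set $Z=\{x:\sigma_\infty(x)=0\}$, which is determined by $\mathcal F_\infty$.

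Take a regular conditional law of $f$ given $\mathcal F_\infty$. Almost surely it gives full mass to $\{g:\mathcal O(g)\subset Z\}$. It also gives full mass to $\{g:g=\mu_\infty\text{ on }Z\}$, since equality holds almost surely on a countable dense subset of $Z$ and extends by continuity. By complement-independence, all functions in the intersection of these two sets have the same target.

Consequently $Y=\mathbf P_\infty(\mathcal O(f)\in\mathcal U)$ lies in $\{0,1\}$ almost surely, and

$$\mathbf E\big(\mathbf 1\{\mathcal O(f)\in\mathcal U\}-Y\big)^2=\mathbf E[Y(1-Y)]=0.$$

Scalar martingale convergence now gives (b).

*Proof of (b) ⇒ (c).* Apply (b) simultaneously to a countable base of the compact metric space $\mathcal K$. Almost surely, the posterior mass of every neighborhood of $\mathcal O(f)$ tends to one.

*Proof of (c) ⇒ (a).* Suppose that $g,g'$ have different targets and agree on their union. Put the uniform prior on $\{g,g'\}$. PS-BAX evaluates only points where $g=g'$, so the posterior never changes and (c) fails. ∎

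### A.2 Proof of Theorem 2

We use two lemmas. The first treats independent coordinates, and the second shows that frequently evaluated coordinates are nearly independent.

**Lemma 2.** *Let the target be complement-independent and let $S\subset\mathbb X$. Let $\omega=(\xi,(\omega_x)_{x\in\mathbb X})$ be random, with the block $(\xi,\omega_{S^c})$ and the coordinates $\omega_x$, $x\in S$, mutually independent. Suppose that $\omega_x$ determines a number $f_\omega(x)$, and write $O(\omega)=\mathcal O(f_\omega)$.*

*Let $B(\omega)$ and $C(\omega)\supset S^c$ be measurable set-valued functions, both unchanged when coordinates $\omega_x$ with $x\notin C(\omega)$ are altered. For an independent copy $\tilde\omega$, let*

$$\mathcal E=\big\{O(\omega)\ne O(\tilde\omega),\ \ (O(\omega)\cup O(\tilde\omega))\cap C(\omega)\cap C(\tilde\omega)=\emptyset\big\}.$$

*Then $\mathbf P(\mathcal E)\le4\,\mathbf P(B(\omega)\ne O(\omega))$.*

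*Proof.* Let $\omega\triangleright\omega'$ be obtained from $\omega$ by replacing $\omega_x$ with $\omega'_x$ for every $x\notin C(\omega)$. If $\omega'$ is an independent copy of $\omega$, then $\omega\triangleright\omega'$ has the law of $\omega$. Indeed, each event $\{C(\omega)=A\}$ depends only on $(\xi,\omega_A)$, and the remaining coordinates are independent of this block.

Take a third independent copy $\omega^\circ$ and define

$$\eta=\omega\triangleright(\tilde\omega\triangleright\omega^\circ),\qquad\tilde\eta=\tilde\omega\triangleright(\omega\triangleright\omega^\circ).$$

Two applications of the preceding observation show that each has the law of $\omega$. Moreover, $B(\eta)=B(\omega)$ and $B(\tilde\eta)=B(\tilde\omega)$.

The two hybrids agree at every $x\notin C(\omega)\cap C(\tilde\omega)$. Their common value is $\omega_x$ if $x$ lies only in $C(\omega)$, is $\tilde\omega_x$ if $x$ lies only in $C(\tilde\omega)$, and is $\omega^\circ_x$ if $x$ lies in neither.

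Outside an event of probability at most $4\mathbf P(B\ne O)$, we have $B=O$ at all four of $\omega,\tilde\omega,\eta,\tilde\eta$. Then $O(\eta)=O(\omega)$ and $O(\tilde\eta)=O(\tilde\omega)$. If $\mathcal E$ also held, $f_\eta$ and $f_{\tilde\eta}$ would have different targets while agreeing on their union. This contradicts Definition 1. ∎

Put $Q=K^{-1}$, $\delta=1/(100n)$ and $\theta=1.06$. Given evaluation counts $\nu(x)$, let $D=\operatorname{diag}(\nu)/\sigma^2$ and $S=\{x:\nu(x)\ge b_n\}$. Obtain $Q'$ from $Q$ by setting to zero every off-diagonal entry with at least one index in $S$.

**Lemma 3.** *For any mean $a$, let $p=\mathcal N(a,(Q+D)^{-1})$ and $p'=\mathcal N(a,(Q'+D)^{-1})$. There is a set $G$ with $p(G),p'(G)\ge1-\delta$ on which $\theta^{-1}\le dp/dp'\le\theta$.*

*Proof.* If $q=0$, the laws coincide. Assume $q>0$. The matrix $Q'$ is block diagonal, and its blocks are principal submatrices of $Q$. Hence $Q,Q'\succeq\|K\|_{\rm op}^{-1}I$. Under either law, coordinate $x$ therefore has variance at most $v_x=(\|K\|_{\rm op}^{-1}+D_{xx})^{-1}$.

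Let $\lambda=\log(2N/\delta)$ and $G=\{a+z:z(x)^2\le2\lambda v_x\text{ for all }x\}$. A Gaussian tail bound gives $p(G),p'(G)\ge1-\delta$. Writing $z_S=z\mathbf 1_S$, on $G$ we have

$$|z_S|_2^2\le2\lambda N\sigma^2/b_n,\qquad|z|_2^2\le2\lambda N\|K\|_{\rm op}.$$

The matrix $H=Q-Q'$ vanishes on $S^c\times S^c$ and has operator norm at most $q$. So on $G$,

$$\tfrac12|z^\top Hz|=\tfrac12|z_S^\top H(z+z_{S^c})|\le q\,|z_S|_2\,|z|_2\le\tfrac1{50}.$$

Thus $\log(dp/dp')$ varies by at most $1/25$ on $G$. The $p'$-average of $dp/dp'$ over $G$ is $p(G)/p'(G)\in[0.99,1/0.99]$. Since $e^{1/25}/0.99<\theta$, the claim follows. ∎

*Proof of Theorem 2.* Run PS-BAX and the design on a common array $y_{x,j}=f(x)+\epsilon_{x,j}$. Each procedure sees $y_{x,j}$ at its own $j$th evaluation of $x$. Let $\xi$ be the design's independent random seed.

**Step 1: one iteration.** Fix $t\le n$ and condition on $\mathcal F_{t-1}$. Let $\nu(x)$ count the evaluations that PS-BAX has made at $x$. The entries $y_{x,j}$ with $j\le\nu(x)$ are now constants. The function $f$ has law $p=\mathcal N(\mu_{t-1},(Q+D)^{-1})$. The seed and the unread noise terms keep their original laws, and are independent of one another and of $f$. Set

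$$\omega_x=\big(f(x),(\epsilon_{x,j})_{j>\nu(x)}\big).$$

The run of the design is a function of $\omega=(\xi,(\omega_x)_x)$. Let $B(\omega)$ be its guess, taken to be $\emptyset$ if it never stops, and let

$$C_t=C(\omega)=\{x:\nu(x)<\max(b_n,M(x))\}.$$

This set contains $S^c$. At points outside it, the design reads only entries that are constants. Altering the coordinates outside $C(\omega)$ therefore changes neither the run, nor $B$, nor $C$.

Let $P$ be the conditional law of $\omega$, and let $P'$ be the same law with $p$ replaced by $p'$. Lemma 2 applies under $P'$. Put $\varepsilon_t=P(B\ne O)$. Using Lemma 3 twice,

$$P^{\otimes2}(\mathcal E)\le\theta^2(P')^{\otimes2}(\mathcal E)+2\delta\le4\theta^2(\theta\varepsilon_t+\delta)+2\delta\le5\varepsilon_t+7\delta.$$

Extend $\tilde f_t$ to a conditionally independent copy $\tilde\omega$ of $\omega$ by adding fresh noise and a fresh seed. If the two targets differ and $\mathcal E$ fails, then either $O(\tilde\omega)$ meets $C(\omega)$ or $O(\omega)$ meets $C(\tilde\omega)$. These two events have equal probability. Since $\mathbf E\varepsilon_t=\varepsilon$, taking expectations and summing gives

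$$R_n\le5\varepsilon n+1+2\sum_{t\le n}\mathbf P(X_t\cap C_t\ne\emptyset). \tag{4}$$

This holds for both selection rules.

**Step 2: selection by variance.** From $\|K\|_{\rm op}^{-1}I+D\preceq Q+D\preceq\|Q\|_{\rm op}I+D$ we obtain

$$\nu(x)\le\sigma^2/\sigma_{t-1}^2(x)\le\nu(x)+\sigma^2\|Q\|_{\rm op}.$$

If $x\in X_t\cap C_t$, then $\sigma_{t-1}(x_t)\ge\sigma_{t-1}(x)$, and so

$$\nu(x_t)\le\nu(x)+\sigma^2\|Q\|_{\rm op}<\max_zM(z)+b_n+\sigma^2\|Q\|_{\rm op}.$$

Each such iteration increases $\nu(x_t)$ by one. There are therefore at most $N(\max_zM(z)+b_n+\sigma^2\|Q\|_{\rm op}+1)$ of them. Substituting into (4) proves (2).

**Step 3: uniform selection.** Given $X_t$ and $C_t$, the point $x_t$ is uniform on $X_t$. Hence $\mathbf P(X_t\cap C_t\ne\emptyset)\le k\,\mathbf P(x_t\in C_t)$. A point $x$ can be evaluated at most $M(x)+b_n+1$ times while it belongs to $C_t$. Substituting into (4) proves (3). ∎

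### A.3 Proof of Corollary 1

(a) Apply (2) to a design with $m=\lceil n^{1/(1+\alpha)}\rceil$ evaluations.

(b) We may assume that $n\ge N$ and that $\mathcal O$ is not constant. The margin is 1-Lipschitz. Indeed, two functions with the same target have margins given by distances to the same set, and two functions with different targets both have margin at most their distance.

Choose $m=2^I\in[n/N,2n/N)$. For $0\le i\le I$, let $\bar y_i$ be the vector of averages of the first $m2^{-i}$ observations at each point. Then $W_i=\|\bar y_i-f\|$ is independent of $f$. Its fourth moment satisfies $(\mathbf EW_i^4)^{1/4}=2^{i/2}w$, where Gaussian tail bounds give $w\le c'\sigma\sqrt{\log(2N)/m}$ for an absolute constant $c'$.

Consider the design that computes $\bar y_I,\bar y_{I-1},\dots$ in turn. It stops and returns $\mathcal O(\bar y_i)$ as soon as $\Delta(\bar y_i)>2^{3i/4}w$ or $i=0$. An error at stage $i$ requires $W_i\ge\max(\Delta(f),\Delta(\bar y_i))$. By independence and the margin condition,

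$$\varepsilon\le L\,\mathbf EW_0+L\sum_{i=1}^I\mathbf E\big[W_i;\,W_i>2^{3i/4}w\big]\le Lw\sum_{i\ge0}2^{-i/4}\le7Lw.$$

Here we used $\mathbf E[W;W>r]\le\mathbf EW^4/r^3$.

Continuing beyond stage $i\ge1$ costs $m2^{-i}$ further evaluations per point. It requires $\Delta(f)\le2^{3i/4}w+W_i$, which has probability at most $2L\,2^{3i/4}w$. Hence

$$\mathbf E\max_xM(x)\le1+2Lmw\sum_{i\ge1}2^{-i/4}\le1+11Lmw.$$

Now (2) gives $R_n\le79Lwn+2N+r_n$, which proves (b).

(c) Discard identically zero polynomials, and let $Z$ be the zero set of the product of the others. All signs are constant on any ball that avoids $Z$, so $\Delta(g)\ge\operatorname{dist}(g,Z)$.

We use Wongkew's theorem [16] in the following form. For the zero set $Z$ of a nonzero polynomial on $\mathbb R^N$, there is a constant $c_Z$ such that, for all $r\le1$, the $r$-neighborhood of $Z$ meets every unit cube in volume at most $c_Zr$. The suprema of a nondegenerate Gaussian density over the lattice unit cubes are summable. This gives the margin condition for $r\le1$, and taking $L\ge1$ covers $r>1$. ∎

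### A.4 Proof of Theorem 3

The next lemma shows that a change of target is visible on the two targets themselves.

**Lemma 4.** *If the target is complement-independent and $\mathcal O(g)\ne\mathcal O(g')$, then $\rho(g,g')\ge\Delta(g)$.*

*Proof.* Suppose that $r=\rho(g,g')<\Delta(g)$. The continuous function $g''=g+\max(-r,\min(r,g'-g))$ is within $r$ of $g$, so $\mathcal O(g'')=\mathcal O(g)$. It agrees with $g'$ on $\mathcal O(g'')\cup\mathcal O(g')$. Definition 1 then gives $\mathcal O(g')=\mathcal O(g)$, a contradiction. ∎

*Proof of Theorem 3.* Put $\beta^2=4\log(2Jn)$ and $\rho_t=\rho(f,\tilde f_t)$. Let $G_t$ be the event that

$$|f(x)-\tilde f_t(x)|\le\beta\big(\sigma_{t-1}(x)+3/\sqrt n\big)\quad\text{for all }x.$$

We claim that $\mathbf P(G_t^c)\le3/n$. Given $\mathcal F_{t-1}$, the difference at $x$ is $\mathcal N(0,2\sigma_{t-1}^2(x))$. So $|f-\tilde f_t|\le\beta\sigma_{t-1}$ on any fixed set of at most $J$ points, except with probability $1/n$. This settles the finite case.

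In the continuous case, take that set to be a $1/(\ell n)$-net of $\mathbb X$. By Markov's inequality, both functions are $\ell\sqrt n$-Lipschitz except with probability $2/n$. Also, $\sigma_{t-1}$ is $\ell$-Lipschitz, since Gaussian conditioning reduces the variance of every increment. Passing to the nearest net point adds at most $\beta/n+2/\sqrt n\le3\beta/\sqrt n$, which proves the claim.

The determinant identity of [14, Lemma 5.3] gives $\frac12\sum_{t\le n}\log(1+s_t^2/\sigma^2)\le\gamma_n$. As $s_t\le1$, it follows that $\sum_{t\le n}s_t^2\le2(1+\sigma^2)\gamma_n$. On $H_t=G_t\cap\{s_t\ge s_t^*\}$ we have $\rho_t\le\beta(s_t+3/\sqrt n)$. Therefore, on every sample path,

$$\sum_{t\le n}\rho_t^2\mathbf 1_{H_t}\le A_n. \tag{5}$$

Exchanging $f$ and $\tilde f_t$ preserves $G_t$ and exchanges $s_t$ with $s_t^*$. So for every symmetric function $\phi$ with values in $[0,1]$,

$$\sum_{t\le n}\mathbf E\phi(f,\tilde f_t)\le3+2\,\mathbf E\sum_{t\le n}\phi(f,\tilde f_t)\mathbf 1_{H_t}.$$

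Taking $\phi=1\wedge\rho$ and applying Cauchy–Schwarz to (5) proves the first bound. For the second, let $\phi$ indicate that the targets differ. By Lemma 4 and (5), the last sum is at most $n\wedge(A_n/\Delta(f)^2)$. Its expectation is at most $\int_0^nL\sqrt{A_n/v}\,dv=2L\sqrt{nA_n}$. Now use (1). ∎

### A.5 Proof of Theorem 4

Let $g,g'$ be independent $\mathcal N(0,K)$ vectors, and put $f_\varphi=\mu_0+g\cos\varphi+g'\sin\varphi$. Identify $f$ with $f_0$. Let $J=\lceil\sqrt{n\|K\|_{\rm op}}/\sigma\rceil$ and $\varphi=\pi/(4J)$. Convexity gives $\tan\varphi\le1/J$, so $K\tan^2\varphi\preceq\sigma^2I/n$.

From $f_\varphi$ we can compute $f_0+g'\tan\varphi$. Adding independent Gaussian noise produces $f_0+\mathcal N(0,\sigma^2I/n)$. This has the law of a sufficient statistic for $n$ observations at every point, so it lets us simulate any design with at most $n$ evaluations. A design with error $\varepsilon$ thus yields a randomized estimate of $\mathcal O(f_0)$ from $f_\varphi$ with error $\varepsilon$.

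The pairs $(f_\varphi,f_0)$ and $(f_\varphi,f_{2\varphi})$ have the same law. The same estimate therefore predicts $\mathcal O(f_{2\varphi})$ with error $\varepsilon$, and $\mathbf P(\mathcal O(f_0)\ne\mathcal O(f_{2\varphi}))\le2\varepsilon$. Finally, $f_0$ and $f_{\pi/2}$ are independent. Stationarity and a union bound over $J$ steps of angle $2\varphi$ give

$$u=\mathbf P\big(\mathcal O(f_0)\ne\mathcal O(f_{\pi/2})\big)\le2J\varepsilon.\qquad∎$$

### A.6 Proof of Theorem 5

We repeatedly use the following fact. If $Y$ is normal with standard deviation at least $h$, then $Y\bmod h$ has density between $1/(2h)$ and $2/h$. This follows from its Fourier series, because $2\sum_{l\ge1}e^{-2\pi^2l^2}<1/2$.

**Construction.** Let $\mathbb X=\{0,\dots,d\}$ and $z=(f(1),\dots,f(d))$. For $j\ge1$, set

$$a_j=10^{-2^j},\qquad h_j=a_j^{d-2},\qquad w_j=a_jh_j,\qquad B_j=[0,w_j]+h_j\mathbb Z.$$

Let $G=\bigcup_jB_j^d$. Define $\mathcal O(f)=\{1,\dots,d\}$ if $z\in G$, and $\mathcal O(f)=\{0\}$ otherwise. Two different targets together cover $\mathbb X$, so the target is complement-independent.

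**Round-robin sampling.** After $m$ observations per point, the sample means are $\bar z=z+\zeta/\sqrt m$, where $\zeta$ is standard normal and independent of $z$. Guess according to whether $\bar z\in G$.

An error implies that some $B_j^d$ contains exactly one of $z$ and $\bar z$. Then some coordinate $z_i$ is within $|\zeta_i|/\sqrt m$ of $\partial B_j$, and the other $d-1$ coordinates of either $z$ or $\bar z$ all lie in $B_j$. By independence across coordinates, the error probability is at most

$$\sum_jd\cdot\frac8{h_j\sqrt m}\cdot2(2a_j)^{d-1}=\frac{d\,2^{d+3}}{\sqrt m}\sum_ja_j.$$

Taking $m=\lfloor n/(d+1)\rfloor$ gives $O(n^{-1/2})$.

**PS-BAX.** Let $\tilde z_t$ be the restriction of $\tilde f_t$ to $\{1,\dots,d\}$, and let $I_t$ count the iterations $s\le t$ with $\tilde z_s\in G$. Exactly these iterations evaluate a coordinate of $z$, and each chooses a least-evaluated one. The coordinates remain independent under the posterior, with variances between $1/(1+I_t)$ and $d/I_t$.

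Let $F$ be the event that $\operatorname{dist}(z,B_i^d)>w_i$ for every $i$, in the maximum metric. Then

$$\mathbf P(z\in G)\le\mathbf P(F^c)\le\sum_i(6a_i)^d\le0.01.$$

Fix a large $j$ and define the integers

$$m=h_j^{-2}/4,\qquad n=\Big\lfloor\frac m{30(2a_j)^d}\Big\rfloor\asymp a_j^{-(3d-4)}.$$

On $F$, the event $\tilde z_t\in G$ implies that either $\tilde z_t\in\bigcup_{i\ge j}B_i^d$ or $\|\tilde z_t-z\|>w_{j-1}$. The first event has probability at most $2(2a_j)^d$, since $\tilde z_t$ has the prior as its marginal law. When $I_{t-1}\ge m$, the second has conditional probability at most

$$2d\exp\big(-mw_{j-1}^2/(4d)\big)=2d\exp\big(-a_j^{3-d}/(16d)\big)\le(2a_j)^d$$

given $\mathcal F_{t-1}$, provided $j$ is large. Therefore

$$\mathbf E[(I_n-m)_+;F]=\sum_{t\le n}\mathbf P(F,\ I_{t-1}\ge m,\ \tilde z_t\in G)\le3n(2a_j)^d\le m/10.$$

Markov's inequality gives $\mathbf P(I_n\ge2m)\le0.11$.

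Let $\pi_n=\mathbf P_n(z\in G)$. When $I_n<2m$, every coordinate of $z$ has posterior standard deviation at least $h_j$. Hence $\pi_n\ge\mathbf P_n(z\in B_j^d)\ge(a_j/2)^d$. Also, $\mathbf P(\pi_n>1/2)\le2\mathbf P(z\in G)\le0.02$. It follows that

$$e_n=\mathbf E\min(\pi_n,1-\pi_n)\ge0.87\,(a_j/2)^d\ge c_d\,n^{-d/(3d-4)}.$$

This holds for every sufficiently large $j$, and thus for infinitely many $n$. ∎
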